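\documentclass[aps,notitlepage,nofootinbib,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Existence of the Quantum Coding Transition in Haar-Random Circuits with a Dissipative Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a half-infinite qudit chain, evolving under Haar-random brickwork gates with depolarizing noise of strength $p$ on its end site, has a coding transition in the von Neumann mutual information. Lovas, Agrawal and Vijay predicted this transition from an annealed R\'enyi calculation and from simulations. We start with finitely many qudits maximally entangled with a reference and all others in a pure product state. For every local dimension $q\ge2$ there is a threshold $0<p_c<1$ such that, almost surely, the mutual information between chain and reference has a positive limit for $p<p_c$ and tends to zero for $p>p_c$. The threshold does not depend on the encoded sites or on any fixed depth of noiseless pre-scrambling. For qubits, $0.137<p_c\le0.8$. Below an explicit noise strength $p_-\le p_c$, we also show that pre-scrambling of depth $O(\log(1/\eta))$ protects a qudit in a chain of length $L$, with mean information loss $\eta+e^{-\Omega(L)}$, for a time proportional to $L$.
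\end{abstract}
\maketitle

\section{Introduction}

Noise that acts on one site of a chaotic chain competes with scrambling, which moves information into degrees of freedom that the noise cannot easily reach. Lovas, Agrawal and Vijay~\cite{LAV} argued that this competition produces a phase transition. They mapped an annealed average of the second R\'enyi mutual information to an Ising domain wall, which is pinned to the noisy boundary at weak dissipation and unbinds at strong dissipation. They found a similar transition in simulations of Clifford circuits, and predicted it for the von Neumann mutual information of Haar-random circuits.

The von Neumann quantity is the one that decides whether information can be recovered, and the annealed calculation does not settle its behavior. Averaged purities can be dominated by rare circuits and by a few large eigenvalues. Related later work uses large local dimension and Clifford simulations~\cite{LiuYao}, an annealed Frobenius distance~\cite{Bannister}, or an annealed R\'enyi coherent information~\cite{Sauliere}. There are rigorous coding theorems for one-dimensional random encoders of logarithmic depth~\cite{LiuMa,Kroll}, but in these the noise acts once, after the encoding. To our knowledge, neither phase of the boundary problem has been established for the von Neumann mutual information at finite local dimension. Here we establish both.

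\subsection{Summary of Results}

We use the model of Ref.~\cite{LAV}. The chain $A$ consists of qudits of dimension $q\ge2$ on sites $1,\dots,L$, with $L$ even or infinite. One timestep applies independent Haar-random gates on the bonds $(1,2),(3,4),\dots$, then on $(2,3),(4,5),\dots$, and then applies
\begin{equation}
\Phi_p(\rho)=(1-p)\rho+p\,\Tr(\rho)\,\id/q
\end{equation}
to site $1$. Initially a set $\mathcal S$ of $k\ge1$ sites, with leftmost site $x_0$, is maximally entangled with a reference $R$. All other sites are in $|0\rangle$; by Haar invariance, any other pure product state is equivalent. We run $s\ge0$ pre-scrambling steps without noise, followed by $T$ noisy steps. For each realization of the gates we study
\[
I_{A,R}(T)=S(A)+S(R)-S(AR),
\]
using natural logarithms. This is non-increasing in $T$ and at most $2k\ln q$.

The channel $\Phi_p$ applies each non-identity generalized Pauli operator with probability $p/q^2$. Let $h(p)$ be the Shannon entropy of this error distribution. It increases from $0$ to $2\ln q$ on $[0,1]$. Define $\kappa$, $v$ and $p_-$ by
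\begin{equation}
\kappa=\frac{2q}{q^2+1},\qquad v=-2\ln\kappa,\qquad h(p_-)=v .
\end{equation}

\begin{theorem}[Coding transition]\label{thm:main}
Let $L=\infty$. For every $q\ge2$ there is a number $p_c$ with
\[
0<p_-\le p_c\le 1-\frac1{3q^2}
\]
such that, for every finite nonempty $\mathcal S$ and every fixed $s\ge0$, almost surely
\[
\lim_{T\to\infty}I_{A,R}(T)>0\quad\text{if }p<p_c,\qquad
\lim_{T\to\infty}I_{A,R}(T)=0\quad\text{if }p>p_c .
\]
For $q=2$ we have $0.137<p_c\le4/5$.
\end{theorem}

A finite chain containing $\mathcal S$ has the same mutual information as the half-line while $2(s+T)\le L$. Hence $\E I_{A,R}$ stays bounded away from zero in this range if $p<p_c$. If $p>p_c$, monotonicity in $T$ shows that it vanishes however $L$ and $T$ tend to infinity. Since $h(p)\le\ln2+2p\ln q$, we also have $p_c\to1$ as $q\to\infty$.

\begin{theorem}[Protection at weak dissipation]\label{thm:weak}
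Let $0<p<p_-$ and $0<\epsilon<1$, and write $h=h(p)$. There are constants $C,c>0$, depending only on $q,p,\epsilon$, such that whenever $hT\le(1-\epsilon)(L-k)\ln q$,
\[
2k\ln q-\E\, I_{A,R}(T)\le Ck\left[q^k e^{-(v-h)\max(s,\,x_0/2)/2}+q^{-(L-k)}\right]^{c}.
\]
\end{theorem}

For $p<p_-$ and fixed $k$, any diverging pre-scrambling depth therefore gives asymptotically perfect protection. Ref.~\cite{LAV} proposed a depth of order $\log L$, although its annealed estimate in the pinned phase already suggests exponential convergence in $s$. Theorem~\ref{thm:weak} also covers a finite rate $k=rL$ with $r<1$. If $s$ is a large enough multiple of $L$, the loss is exponentially small for $hT\le(1-\epsilon)(1-r)L\ln q$.

The harder part of Theorem~\ref{thm:main} is the loss of information. We first show that strong noise arises from a noiseless circuit on the full line by forgetting the gates on one bond. If any information survived the noise, the noiseless circuit would carry a positive density of bits arbitrarily far to the right. We then show that reflection symmetry and scrambling together forbid this.

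Section~\ref{sec:setup} collects the tools and proves that loss of information is all or nothing. Section~\ref{sec:strong} treats strong dissipation. Section~\ref{sec:weak} treats weak dissipation and completes the proofs. Open questions are in Sec.~\ref{sec:disc}, and the technical lemmas are in the appendices.

\section{Random Circuits with a Dissipative Boundary}\label{sec:setup}

\subsection{Gate Averages and Entropy Inequalities}

Let $\N_T$ be the channel describing all $s+T$ steps. Moving each noise channel to the initial time gives
\begin{equation}\label{eq:cone}
\N_T=\mathcal W\circ\mathcal M .
\end{equation}
Here $\mathcal W$ is the noiseless evolution, and $\mathcal M$ is a channel on the first $2(s+T)$ sites which is invertible as a linear map if $p<1$. The trace norms and entropies below are thus independent of $L$ once $L$ is large. This defines them for $L=\infty$.

We use two standard forms of the second moment of a Haar gate~\cite{NVH,vK}.

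\emph{Pauli rule.} Expand an operator in Pauli strings as $\sum_Pc_PP$. An independent Haar gate removes the correlations $\E\,c_P\bar c_{P'}$ between strings that differ on its two sites, and creates no correlations between distinct strings. It acts on the weights $\E|c_P|^2$ as a Markov step. The two-site identity is kept, and any other two-site string is replaced by a uniformly random non-identity string.

\emph{Ising rule.} Let $F$ swap two copies of a site. Averaged conjugation by two copies of a gate fixes $\id\id$ and $FF$, and sends both $\id F$ and $F\id$ to $\frac\kappa2(\id\id+FF)$.

Besides data processing, we use Pinsker's inequality $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$, the bound $\rho_{BM}\le(\dim B)\,\id_B\otimes\rho_M$, and Kadison's inequality $\N^\dagger(O^2)\ge\N^\dagger(O)^2$ for Hermitian $O$. If $x=\frac12\|\rho_{RE}-\sigma_{RE}\|_1$, then~\cite{Winter}
\begin{equation}\label{eq:AFW}
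|S(R|E)_\rho-S(R|E)_\sigma|\le2x\ln\dim R+(1+x)\ln(1+x)-x\ln x .
\end{equation}
For a state $\rho$ supported within the support of $\sigma\ge0$, we have~\cite{ML}
\begin{equation}\label{eq:D2}
D(\rho\|\sigma)\le\ln\Tr\big[(\sigma^{-1/4}\rho\,\sigma^{-1/4})^2\big].
\end{equation}
Logarithms and inverse powers are set to zero on kernels.

\subsection{A Dichotomy for the Encoded Information}

A \emph{perturbation} $\Delta$ is a traceless operator on finitely many sites of the half-line, tensored with $\proj0$ on all other sites. Put $a(\Delta)=\lim_T\|\N_T\Delta\|_1$, which is a decreasing limit. We say that \emph{information is lost} if almost surely $a(\Delta)=0$ for all perturbations. It suffices to check a countable spanning set. Let $\Delta_x$ be the perturbation given by $\proj0-\proj1$ on site $x$.

\begin{proposition}\label{prop:dich}
(a) For $p<1$, whether information is lost does not depend on $s$.
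(b) If it is lost at $p$, it is lost at every $p'>p$.
(c) If $p<1$ and it is not lost, then almost surely $a(\Delta_x)>0$ for every $x$.
\end{proposition}

\begin{proof}
(a) By Eq.~\eqref{eq:cone}, switching on the noise in the first $s$ steps precomposes the evolution with an invertible trace-preserving map on finitely many sites. Such a map permutes the perturbations.

(b) The channel $\Phi_{p'}$ is $\Phi_p$ followed by a random Pauli operator. This operator can be absorbed into the next Haar gate, or ignored after the last step. By convexity, $\E\|\N_T\Delta\|_1$ is non-increasing in $p$.

(c) Suppose that $a(\Delta_x)=0$ with positive probability. We show that information is lost.

Single out finitely many gates $g$ and fix the others. For large $T$ we can write $\N_T\Delta_x=\sum_if_i(g)\,\Xi_{i,T}$. The $f_i$ are finitely many polynomials in the entries of $g$ and $\bar g$, independent of $T$, and the operators $\Xi_{i,T}$ do not depend on $g$. The vectors $(c_i)$ with $\|\sum_ic_i\Xi_{i,T}\|_1\to0$ form a linear space. So $\{g:a(\Delta_x)=0\}$ is the zero set of real-analytic functions on a connected group, and has measure $0$ or $1$. By Kolmogorov's zero--one law, $a(\Delta_x)=0$ almost surely.

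Let $\Lambda_t$ be the set of sites in the forward light cone of $x$ after $t$ noisy steps, and take $m$ with $\Lambda_t\subset[1,m]$. Let $\mathcal G_g$ be the part of the evolution in the past light cone of $[1,m]$ at that time, where $g$ now denotes its gates. It acts on a finite interval and can be applied before everything else. Fix the remaining gates. The operators on this interval whose trace norm tends to zero under the remaining evolution form a linear space $\mathcal K$. By Fubini's theorem, almost surely $\mathcal K$ contains $\mathcal G_g\Delta_x$ for almost every $g$. It then contains the range of the second-moment matrix of this random vector, which is diagonal in the Pauli basis.

Every string $P$ that is nontrivial on $\Lambda_t$ has positive weight in this matrix. To see this, run backwards from $P$, making both inputs of a gate nontrivial whenever its output is nontrivial. We arrive at a support containing $x$, and $\Delta_x$ contains strings of every such support. Each gate on this path contributes a positive factor, and each noise channel contributes $1$ or $(1-p)^2$. Thus $\mathcal K$ contains the kernel of $\Tr_{\Lambda_t}$. Since $m$ is arbitrary, almost surely
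\begin{equation}\label{eq:outside}
a(\Delta)\le\|\Tr_{\Lambda_t}\N_t\Delta\|_1\qquad\text{for all $t$ and all perturbations }\Delta .
\end{equation}

For large $t$ we have $\Lambda_t=[1,r_t]$ with $r_{t+1}=r_t+2$. Given $\Delta$, causality gives a constant $n\ge1$ with $\Tr_{[1,r_t+n]}\N_t\Delta=0$ for all large $t$. If the next $n$ gates on the bond $(r_t+n,r_t+n+1)$ were identities, this partial trace would still vanish at time $t+n$. So would the partial trace over the larger set $\Lambda_{t+n}$. For each $\eta>0$ there is almost surely a $t$ at which these $n$ gates are within $\eta$ of the identity. Equation~\eqref{eq:outside} then gives $a(\Delta)\le2n\eta\|\Delta\|_1$, and so $a(\Delta)=0$.
\end{proof}

\section{Loss of Information at Strong Dissipation}\label{sec:strong}

\subsection{Dissipation from a Forgotten Gate}

\begin{lemma}\label{lem:sim}
There is a number $0<p_+\le1-1/(3q^2)$, with $p_+\le4/5$ if $q=2$, for which the following holds. A Haar gate $U$ can be coupled with a random one-site unitary $u$ so that $U'=(\id\otimes u)U$ satisfies
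\[
\E\,U'^\dagger(\id\otimes O)U'=\id\otimes\Phi_{p_+}(O)\qquad\text{for all one-site operators }O .
\]
\end{lemma}

The proof is in Appendix~\ref{app:sim}. The rest of this section proves the following statement.

\begin{proposition}\label{prop:strong}
Information is lost at $p=p_+$.
\end{proposition}

We take $s=0$ and $p=p_+$, and \emph{assume that information is not lost}.

\subsection{Motion of the Surviving Information}

Start the half-line in a basis state $|X\rangle$, with the $X_x$ independent and uniform in $\{0,\dots,q-1\}$. Let $z(0)=1$, $z(1)=-1$, and $z=0$ on the other values. We abbreviate $z(X_1)$ to $z$.

An \emph{estimator} is a Hermitian operator $O$ with $\|O\|\le1$, supported on a fixed finite set of sites. It may depend measurably on finitely many gates and finitely many $X_x$ with $x\ge2$. Its error at time $T$ is
\[
\mathcal L_T(O)=\E\Tr\big[(O-z)^2\,\N_T(\proj X)\big].
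\]
Let $\ell_{T,d}$ be the infimum of the error over estimators supported on sites $>d$, and put $\ell_T=\ell_{T,0}$. By Kadison's inequality, pulling an estimator back to an earlier time does not increase its error. So $\ell_T$ increases to a limit $\ell_\infty$.

Proposition~\ref{prop:dich}(c) gives $\beta\in(0,1]$ with $\E\|\N_T\Delta_1\|_1\ge q\beta$ for all $T$. By Haar invariance the same bound holds when the sites $x\ge2$ start in $|X_x\rangle$. Let $O$ be $\beta$ times a Hermitian contraction attaining this trace norm. By Eq.~\eqref{eq:cone}, it can be chosen to be an estimator. Its error is at most $\E z^2-2\beta^2+\beta^2$, so
\begin{equation}\label{eq:adv}
\ell_\infty\le\E z^2-\beta^2 .
\end{equation}

The next lemma uses a local modification of the gates, in the manner of finite-energy arguments in percolation~\cite{BK}.

\begin{lemma}\label{lem:retreat}
For every $d\ge1$, $\ell_{T,d}\to\ell_\infty$ as $T\to\infty$.
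\end{lemma}

\begin{proof}
Fix $\eta>0$. Swap and identity gates can bring each of the first $d$ qudits to site $1$ and hold it there for many steps, while the gates on $(d,d+1)$ are identities. Since $p>0$, this depolarizes the first $d$ sites almost completely. Hence there are a number $r$ and an event $\mathcal F$ concerning the gates of steps $T+1,\dots,T+r$ with two properties. First, $r$ and the probability $f>0$ of $\mathcal F$ do not depend on $T$. Second, on $\mathcal F$ these steps are within $\eta$ in diamond norm of an ideal channel, which completely depolarizes $[1,d]$ and applies the given gates on the sites $>d$.

Pull an estimator back from time $T+r$ to time $T$, using the ideal channel on $\mathcal F$ and the true channel otherwise. Its error increases by at most $4\eta f$. Condition on the gates of these $r$ steps, which are independent of the state at time $T$. The conditional error is at least $\ell_T$. On $\mathcal F$ it is at least $\ell_{T,d}$, because the new estimator is supported on sites $>d$. Therefore
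\[
\ell_{T+r}+4\eta f\ge\ell_T+f(\ell_{T,d}-\ell_T).
\]
Let $T\to\infty$ and then $\eta\to0$.
\end{proof}

Now let $V_T$ be the \emph{noiseless} circuit of $T$ steps on the full line $\mathbb Z$, again acting on a uniformly random basis state $|X\rangle$.

\begin{lemma}\label{lem:bits}
Put $c_0=\beta^2/4$. For every $\eta>0$ there are $m_0$ and $\mu\ge c_0$ with the following property. For every $d\ge1$ and all sufficiently large $T$, there are observables
\[
Y_j=z(X_{j+1})\,O_j,\qquad j\in2\mathbb Z,
\]
whose mean $\bar Y$ over any $m\ge m_0$ consecutive even $j$ satisfies
\[
\E\,\langle X|V_T^\dagger(\bar Y-\mu)^2V_T|X\rangle\le\eta .
\]
Here $O_j$ is a Hermitian contraction on finitely many sites $>j+d$. It depends on the gates, on auxiliary randomness independent of $X$, and on finitely many $X_x$ with $x>j+1$.
\end{lemma}

\begin{proof}
First take $j=0$. Apply Lemma~\ref{lem:sim} independently to each gate $U_\tau$ on the bond $(0,1)$. Replace $U_\tau$ by $U'_\tau$, and absorb $u_\tau^\dagger$ into the next gate on $(1,2)$. The resulting circuit is $V'_T=u_TV_T$, with $u_T$ acting on site $1$. Its gates on the positive half-line are independent Haar gates, and they are independent of all the $U'_\tau$. We use them as the gates of the dissipative model.

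For an estimator $O$, write $O[T]=V_T'^\dagger OV'_T$. Averaging over the $U'_\tau$ with $t<\tau\le T$, latest first, turns $O[T]$ into $\hat O[t]$. Here $\hat O$ is the pullback of $O$ to time $t$ in the dissipative model. Introduce the real semi-inner product $(A,B)=\operatorname{Re}\E\langle X|A^\dagger B|X\rangle$, with seminorm $\|\cdot\|_*$. The same averaging, applied to $(O-z)^2$, gives $\|O[T]-z\|_*^2=\mathcal L_T(O)$.

Let $0<\zeta\le\beta^2/2$. Choose $t$ with $\ell_t\ge\ell_\infty-\zeta$, and an estimator $Q$ with $\mathcal L_t(Q)\le\ell_t+\zeta$. These choices do not depend on $d$. For all large $T$, Lemma~\ref{lem:retreat} supplies an estimator $O$ on sites $>d$ with $\mathcal L_T(O)\le\ell_\infty+\zeta$.

For $0<\theta\le1$, the operator $Q+\theta(\hat O-Q)$ is an estimator, so its error at time $t$ is at least $\ell_t$. Expanding the square and choosing $\theta=\sqrt\zeta/2$ gives
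\[
2\,(Q[t]-z,\hat O[t]-Q[t])\ge-\zeta/\theta-4\theta=-4\sqrt\zeta .
\]
Since $Q[t]$ does not involve the $U'_\tau$ with $\tau>t$, we may replace $\hat O[t]$ by $O[T]$ in this inequality. Hence
\begin{equation}\label{eq:local}
\|O[T]-Q[t]\|_*^2\le\mathcal L_T(O)-\mathcal L_t(Q)+4\sqrt\zeta\le6\sqrt\zeta .
\end{equation}
Also $O[T]=V_T^\dagger OV_T$, because $O$ does not act on site $1$. Put $\mu=(z,Q[t])$. By Eq.~\eqref{eq:adv}, $2\mu\ge\E z^2-\mathcal L_t(Q)\ge\beta^2-\zeta$, so $\mu\ge c_0$.

Translate this construction to each even $j$. Let $O_j$ be the translate of $O$, and $y_j$ the translate of $zQ[t]$. There is a range $r$, independent of $d$ and $T$, such that $y_j$ is supported within distance $r$ of $j$ and is determined by the random variables there. For $|j-j'|>2r$, the product form of $|X\rangle$ and independence give $(y_j-\mu,y_{j'}-\mu)=0$. Together with Eq.~\eqref{eq:local}, this yields
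\[
\|V_T^\dagger\bar YV_T-\mu\|_*\le(6\sqrt\zeta)^{1/2}+2\sqrt{(2r+1)/m}.
\]
Choose $\zeta$ small, and then $m_0$ large.
\end{proof}

\subsection{Reflection Symmetry and the Entropy Profile}\label{sec:profile}

We now show that the observables of Lemma~\ref{lem:bits} cannot exist. The starting point resembles the no-cloning bound for the erasure channel~\cite{BDS}: the two halves of the output play symmetric roles.

Fix $\epsilon>0$ with $4\epsilon+7\sqrt\epsilon<c_0$. Fix an integer $K\ge\max(32,16\epsilon^{-1}\ln q)$, and put $\delta=\epsilon^3/(4K^2)$. The remaining parameters depend on an integer $\nu\to\infty$. The symbols $o(1)$ and $O(\cdot)$ refer to this limit, with $q,\epsilon,K,\delta$ fixed. We choose the parameters in the following order.
\begin{enumerate}
\item Take $m_0$ and $\mu$ from Lemma~\ref{lem:bits} with $\eta=1/\nu$.
\item Take an even $b_0\ge\max(\nu,m_0)$. Put $b_n=b_0(K+1)^n$ for $n\le\nu$, and $d=b_\nu$.
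\item Take $T_0$ so that the lemma applies, with this $d$, at all $T\ge T_0$.
\item Take an even $N>d$ so large that, for each time $T=T_0+4b_n$ with $n<\nu$, the chain $(-N,N]$ contains the past light cones of the $Y_j$ with $|j|\le d$ and all the $X_x$ on which they depend.
\end{enumerate}

Let $V$ be a noiseless random circuit of $T_0$ steps on $(-N,N]$. Let $\Omega$ be its Choi vector, in which every input is maximally entangled with its own reference qudit. We denote the marginals of $\Omega$ by $\omega$. Define
\[
M(x)=\{\text{outputs at sites}>0\}\cup\{\text{references at sites}>x\},\qquad
H_x=-(\ln\omega_{M(x)})\,\Omega .
\]
Thus $\langle\Omega|H_x\rangle=S(M(x))$. Since $\omega_{M(x-1)}\le q^2\,(\id/q)\otimes\omega_{M(x)}$, Lemma~\ref{lem:log} of Appendix~\ref{app:smooth} gives
\[
\|H_x-H_{x-1}\|\le q+\ln q\le2q .
\]
The reflection $x\mapsto1-x$ preserves the law of $V$ and maps the complement of $M(d)$ to $M(-d)$. Since $\Omega$ is pure,
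\begin{equation}\label{eq:reflect}
\E\,S(M(d))=\E\,S(M(-d)).
\end{equation}

\emph{Choice of a scale.} For an interval $B=(x,x']$, define the slope vector $\sigma_B=(H_{x'}-H_x)/(x'-x)$. Partition $(-d,d]$ into blocks of length $b_n$, and let $e_n\in[0,4q^2]$ be the mean of $\E\|\sigma_B\|^2$ over these blocks. The slope of a parent block of length $b_{n+1}$ is the mean of the slopes of its $K+1$ children. So $e_n-e_{n+1}$ is the mean of $\E\|\sigma_{\rm child}-\sigma_{\rm parent}\|^2$. For some $n<\nu$ this is at most $4q^2/\nu$. Set $b=b_n$.

The numbers $\E\langle\Omega|\sigma_{\rm parent}\rangle$ are at least $-2q$, and by Eq.~\eqref{eq:reflect} they average to zero. So a fraction at least $\epsilon/(2q+\epsilon)$ of them are at most $\epsilon$. Among these parents there is one whose children $B_0,\dots,B_K$, listed from left to right, have slopes $\sigma_0,\dots,\sigma_K$ satisfying
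\begin{equation}\label{eq:flat}
\E\langle\Omega|\sigma_0\rangle\le\epsilon+o(1),\qquad\sum_i\E\|\sigma_i-\sigma_0\|^2=o(1).
\end{equation}
These blocks are deterministic. We identify each block with its reference qudits. Write $M_i$ for $M(x)$ at the right end of $B_i$, and $M_{-1}=B_0M_0$. Thus $M_{i-1}=B_iM_i$.

\emph{The observable.} Put $W=B_1\cup\dots\cup B_K$ and $W^\circ=B_9\cup\dots\cup B_{K-8}$. Precede $V$ by an independent random circuit $U$ of $4b$ steps. Apply Lemma~\ref{lem:bits} to $VU$, averaging over the $m=|W^\circ|/2$ even $j$ with $j+1\in W^\circ$. Note that $m\ge Kb/4\ge m_0$.

The Choi vector of $VU$ is $U^{\mathsf T}\Omega$, with the transpose acting on the references. Measuring its references in the computational basis produces a uniform $X$ and the output state $VU|X\rangle$. We may therefore regard $\bar Y$ as an operator controlled by the references. Because $j+d\ge0$, it acts only on outputs at sites $>0$ and on references in or to the right of $W^\circ$.

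Write $U=U_{\rm in}U_{\rm out}$, where $U_{\rm in}$ consists of the gates in the forward light cone of $W^\circ$. Then $U_{\rm in}$ acts within $W$, and $U_{\rm out}$ is a product of two unitaries, one on each side of $W^\circ$. The left one commutes with $\bar Y$. So $\tilde Y=(U^{\mathsf T})^\dagger\bar YU^{\mathsf T}$ acts on $M_0$, and Lemma~\ref{lem:bits} says that
\begin{equation}\label{eq:conc}
\E\|(\tilde Y-\mu)\Omega\|^2\le1/\nu .
\end{equation}

\emph{Fixing the slope.} The slope may still fluctuate, both between circuits and within the state $\Omega$. We remove these fluctuations by a projection outside $M_0$. The Hermitian operator
\[
Z=b^{-1}\big(\ln\omega_{M_{-1}^c}-\ln\omega_{M_0^c}\big)
\]
acts on the complement $M_0^c$, and $Z\Omega=\sigma_0$ by the Schmidt decomposition. Consider the outcome of measuring $Z$ in $\Omega$, with $V$ random. For large $\nu$ it has mean at most $2\epsilon$ and second moment at most $4q^2$. By the Cauchy--Schwarz inequality, it is at most $3\epsilon$ with probability at least $\epsilon^2/(2q+3\epsilon)^2$. Chebyshev's inequality confines half of this probability to a fixed bounded interval. So there are $\gamma>0$, independent of $\nu$, and $\lambda\le3\epsilon$ such that the outcome lies in $[\lambda-\delta,\lambda]$ with probability at least $2\gamma$.

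Let $\Pi$ be the corresponding spectral projector of $Z$. Then $\|\Pi\Omega\|^2\ge\gamma$ with probability at least $\gamma$. By Eqs.~\eqref{eq:flat} and~\eqref{eq:conc}, we can fix a circuit $V$ with this property for which also
\[
\sum_i\|\sigma_i-\sigma_0\|^2+\E'\|(\tilde Y-\mu)\Omega\|^2=o(1).
\]
Here $\E'$ averages over the remaining randomness given $V$. Under it, the gates of $U$ are still independent and Haar distributed.

Let $\Theta=\Pi\Omega/\|\Pi\Omega\|$, with marginals denoted by $\phi$. Since $\Pi$ commutes with $\tilde Y$,
\begin{equation}\label{eq:lower}
\E'\langle\Theta|\tilde Y|\Theta\rangle\ge c_0-o(1).
\end{equation}
For $i\ge0$ we have $\phi_{M_i}\le\omega_{M_i}/\gamma$, and $\Pi$ commutes with $\ln\omega_{M_i}$. For $1\le i\le K$, Lemma~\ref{lem:log} therefore gives
\[
b^{-1}(\ln\phi_{M_{i-1}}-\ln\phi_{M_i})\Theta=\frac{\Pi\sigma_i}{\|\Pi\Omega\|}+O(1/b)=Z\Theta+o(1).
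\]
Thus $\|(\ln\phi_{M_{i-1}}-\ln\phi_{M_i}-\lambda b)\Theta\|\le2\delta b$ for large $\nu$.

\subsection{Decoupling and the End of the Proof}

Apply Lemma~\ref{lem:smooth} of Appendix~\ref{app:smooth} with $a=\lambda b$, $r=2\delta b$ and $w=\epsilon b$. It produces a vector within $K\sqrt{4\delta/\epsilon}=\epsilon$ of $\Theta$. Normalizing it gives a unit vector $\Psi$, independent of $U$, with $\|\Psi-\Theta\|\le2\epsilon$. Its marginals satisfy
\[
\psi_{BM_K}\le\Gamma\,\id_B\otimes\phi_{M_K},\qquad\Gamma=4e^{4\epsilon Kb},
\]
for every union $B$ of blocks in $W$.

For an arbitrary set $J\subset W$, let $\partial J$ be the number of bonds with exactly one end in $J$. At most $\partial J$ blocks meet $J$ without being contained in it. Tracing out their other sites gives
\begin{equation}\label{eq:allJ}
\psi_{JM_K}\le\Gamma\,q^{\,b\,\partial J}\,\id_J\otimes\phi_{M_K}\qquad\text{for all }J\subset W .
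\end{equation}

Apply $U_{\rm in}^{\mathsf T}$ to $\Psi$ and measure $W^\circ$ in the computational basis. Call the outcome $X$ and the resulting state $\xi$. Lemma~\ref{lem:dec} of Appendix~\ref{app:walls} deduces from Eq.~\eqref{eq:allJ} that
\[
\E'\big[|W^\circ|\ln q-S(X|M_K)_\xi\big]\le\ln\Gamma+o(1).
\]
Enlarging $M_K$ to $M_{K-8}$ adds $8b$ qudits, which lowers the conditional entropy by at most $16b\ln q\le\epsilon Kb$. So $\chi=|W^\circ|\ln q-S(X|M_{K-8})_\xi$ satisfies
\[
\E'\chi\le5\epsilon Kb+O(1)\le(20\epsilon+o(1))\,m .
\]

On the other hand, $\langle\Psi|\tilde Y|\Psi\rangle$ is the mean of the $m$ numbers $g_j=\Tr[\xi\,z(X_{j+1})\tilde O_j]$. Here $\tilde O_j$ is $O_j$ conjugated by the right factor of $U_{\rm out}^{\mathsf T}$. It is a Hermitian contraction on $M_{K-8}$, controlled by the outcomes $X_x$ with $x>j+1$. The number $g_j$ would vanish if $X_{j+1}$ were replaced by an independent uniform variable. The chain rule and Pinsker's inequality therefore give
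\[
\chi=\sum_{x\in W^\circ}D\Big(\xi_{X_{\ge x}M_{K-8}}\,\Big\|\,\frac{\id}{q}\otimes\xi_{X_{>x}M_{K-8}}\Big)\ge\frac12\sum_jg_j^2\ge\frac m2\langle\Psi|\tilde Y|\Psi\rangle^2 .
\]
Hence $\E'\langle\Theta|\tilde Y|\Theta\rangle\le4\epsilon+\sqrt{40\epsilon}+o(1)$. For large $\nu$ this contradicts Eq.~\eqref{eq:lower}, by the choice of $\epsilon$. Proposition~\ref{prop:strong} is proved. \qed

\section{Protection of Information at Weak Dissipation}\label{sec:weak}

\subsection{Bounding the Leakage}

We prove Theorem~\ref{thm:weak} for finite $L$. The case $L=\infty$ then follows from Eq.~\eqref{eq:cone}. Errors at nearby times can cancel, so different error histories do not give orthogonal states. We handle this by splitting the leakage according to the first time it occurs, in analogy with the first-error-event bound for convolutional codes~\cite{Viterbi}.

\emph{Typical errors.} Purify each noise channel by $|\psi\rangle\mapsto\sum_e\sqrt{\pi(e)}\,P_e|\psi\rangle|e\rangle$, where $\pi$ is the Pauli error distribution. The registers $|e\rangle$ form the environment $E$. Purity gives $2k\ln q-I_{A,R}=I_{E,R}$.

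Put $\delta=\frac12\min(v-h,\epsilon h)$ and let $a>0$. Call a history $(e_1,\dots,e_t)$ typical if $-\sum_{i\le\tau}\ln\pi(e_i)\le(h+\delta)\tau+a$ for all $\tau\le t$. There are at most $e^{(h+\delta)t+a}$ typical histories of length $t$. For a small $\theta>0$ we have $\sum_e\pi(e)^{1-\theta}e^{-\theta(h+\delta)}\le1$. By the maximal inequality for nonnegative supermartingales, the history is ever atypical with probability at most $e^{-\theta a}$.

Let $\mathcal T_t$ be the $t$-th purified step, followed by projection onto typical histories. This map does not increase trace norms. Let $\Delta=\rho_{RA}-\rho_R\otimes\rho_A$ for the initial state, and let $\Xi_0$ be $\Delta$ after pre-scrambling. Then $\Tr_A\Xi_0=0$. A projection that fails with probability $x$ changes a state by at most $2\sqrt x$ in trace norm. So at time $T$,
\[
\|\rho_{RE}-\rho_R\otimes\rho_E\|_1\le4e^{-\theta a/2}+\|\Tr_A\mathcal T_T\cdots\mathcal T_1\Xi_0\|_1 .
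\]

\emph{First leakage.} Define recursively
\[
\Upsilon_t=\Tr_A\mathcal T_t\Xi_{t-1},\qquad\Xi_t=\mathcal T_t\Xi_{t-1}-q^{-L}\id_A\otimes\Upsilon_t .
\]
Then $\Tr_A\Xi_T=0$ and
\[
\mathcal T_T\cdots\mathcal T_1\Xi_0=\Xi_T+\sum_{t=1}^T\mathcal T_T\cdots\mathcal T_{t+1}(q^{-L}\id_A\otimes\Upsilon_t).
\]
It follows that
\begin{equation}\label{eq:renewal}
\|\rho_{RE}-\rho_R\otimes\rho_E\|_1\le4e^{-\theta a/2}+\sum_{t=1}^T\|\Upsilon_t\|_1 .
\end{equation}

For typical histories $e,e'$ of length $t$, we have $\langle e|\Upsilon_t|e'\rangle=\sqrt{\pi(e)\pi(e')}\,\Tr_A(Q_{ee'}\Delta)$. To obtain $Q_{ee'}$, start from $Q=\id$. For $\tau=t,\dots,1$, replace $Q$ by $P_{e'_\tau}^\dagger QP_{e_\tau}$, delete its identity component, and evolve it backwards through the gates of that step. Finally evolve it backwards through the pre-scrambling steps.

By the Pauli rule, the coefficients of distinct strings in $Q_{ee'}$ are uncorrelated. Call their weights $w_{ee'}$. Let $\mathcal Z$ be the set of strings that are nontrivial on $\mathcal S$ and diagonal on every other site. Then $\|\Tr_A(P\Delta)\|_2^2$ equals $q^{-k}$ for $P\in\mathcal Z$ and vanishes otherwise. The rank of $\Upsilon_t$ is at most $q^ke^{(h+\delta)t+a}$, so
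\begin{equation}\label{eq:rank}
(\E\|\Upsilon_t\|_1)^2\le e^{(h+\delta)t+a}\max_{e,e'}w_{ee'}(\mathcal Z).
\end{equation}

\emph{The operator front.} Let $\varrho_x$ be the law of a string that is uniform on the sites $<x$, uniform among non-identity operators at $x$, and trivial beyond $x$. A layer of gates maps $\varrho_x$ to a mixture of such laws. If a gate contains $x$, the front moves to its right site with probability $\alpha=q^2/(q^2+1)$ and to its left site otherwise~\cite{NVH,vK}. Multiplication by Pauli operators on site $1$ preserves $\varrho_x$ for $x>1$. After the identity is deleted, it maps $\varrho_1$ to a measure bounded by $\varrho_1$. Hence, for all $e,e'$, the measure $w_{ee'}$ is bounded by the mixture of the $\varrho_x$ given by the \emph{noiseless} front after $n=s+t$ steps.

After $i$ backward steps this front lies in a gate $(2y_i-1,2y_i)$, with $y_1=1$. The variable $y_i$ increases by one with probability $\alpha^2$ and decreases by one with probability $(1-\alpha)^2$. Moves that would leave $[1,L/2]$ are suppressed. Since
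\[
\alpha^2q^{-2}+2\alpha(1-\alpha)+(1-\alpha)^2q^2=\kappa^2,
\]
we have $\E q^{-2y_{i+1}}\le\kappa^2\,\E q^{-2y_i}+q^{-L}$. Using $1/q\le\kappa\le4/5$ and $\alpha+(1-\alpha)q\le6/5$, the final position $x$ of the front satisfies $\E q^{-x}\le4(\kappa^{2n}+q^{-L})$. Also $\varrho_x(\mathcal Z)\le q^{k-x}$ and $x\le2n$. Thus
\[
w_{ee'}(\mathcal Z)\le4q^k\big(e^{-v(s+t)}+q^{-L}\big),\qquad w_{ee'}(\mathcal Z)=0\ \text{ if }s+t<x_0/2 .
\]

Insert this into Eqs.~\eqref{eq:rank} and~\eqref{eq:renewal}. Our choice of $\delta$ gives $v-h-\delta\ge(v-h)/2$ and $(h+\delta)T\le(1-\epsilon/2)(L-k)\ln q$. Summing two geometric series, we obtain
\[
\E\|\rho_{RE}-\rho_R\otimes\rho_E\|_1\le4e^{-\theta a/2}+Ce^{a/2}\zeta,\qquad
\zeta=q^{k/2}e^{-(v-h)\max(s,x_0/2)/4}+q^{-\epsilon(L-k)/4}.
\]
If $\zeta<1$, choose $e^{-a}=\zeta$. The left side is then at most $C\zeta^c$ for suitable constants, a bound that is trivial for $\zeta\ge1$. Equation~\eqref{eq:AFW} gives $I_{E,R}\le Ck\|\rho_{RE}-\rho_R\otimes\rho_E\|_1^{1/2}$. Jensen's inequality and a final adjustment of $C,c$ prove Theorem~\ref{thm:weak}. \qed

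\subsection{The Threshold}

We now prove Theorem~\ref{thm:main}. Let $p_c$ be the infimum of the values of $p$ at which information is lost with $s=0$. By Proposition~\ref{prop:strong}, $p_c\le p_+<1$.

For $p>p_c$, information is lost for every $s$, by Proposition~\ref{prop:dich}(a,b). In a basis of $R$, each of the finitely many blocks of $\rho_{RA}-\rho_R\otimes\rho_A$ is the image of a perturbation under $\N_T$. So its trace norm tends to zero almost surely, and Eq.~\eqref{eq:AFW} gives $I_{A,R}(T)\to0$.

For $p<p_c$, take $x\in\mathcal S$. Comparing the two diagonal blocks whose labels differ only in having $0$ or $1$ at $x$, with $0$ elsewhere, gives
\[
\|\rho_{RA}-\rho_R\otimes\rho_A\|_1\ge q^{-k}\|\N_T\Delta_x\|_1 .
\]
Proposition~\ref{prop:dich}(c) and Pinsker's inequality show that $I_{A,R}(T)$ almost surely has a positive limit.

For $0<p<p_-$, Theorem~\ref{thm:weak} with $k=1$ and $s$ large shows that $\E I_{A,R}(T)$ does not tend to zero. Hence $p_c\ge p_-$. Finally, for $q=2$ we have $h(0.137)<0.445<2\ln(5/4)$, so $p_->0.137$. \qed

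\section{Summary and Discussion}\label{sec:disc}

We have shown that the single-boundary coding transition of Ref.~\cite{LAV} occurs in the von Neumann mutual information of almost every Haar-random circuit, at every finite $q$. Above the threshold even classical information disappears, since any two initial states that differ from $|0\cdots0\rangle$ on finitely many sites become indistinguishable.

Several questions remain open. We do not determine $p_c$, the behavior at $p=p_c$, or the critical exponents. The proof of loss is by contradiction and gives no rate of decay. It therefore does not decide whether a pre-scrambling depth growing like $\log L$ suffices above $p_c$, as the annealed calculation predicts. We prove asymptotically perfect protection only for $p<p_-$, and extending it to all $p<p_c$ would be of interest. Finally, Theorem~\ref{thm:weak} gives only a lower bound on the time at which a finite chain loses the information.

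\appendix

\section{The Noise Produced by a Forgotten Gate}\label{app:sim}

We prove Lemma~\ref{lem:sim}. For a gate $U$, let $U_{ij}=(\langle i|\otimes\id)U(|j\rangle\otimes\id)$. The channel $\rho\mapsto q^{-1}\sum_{ij}U_{ij}\rho U_{ij}^\dagger$ has entanglement fidelity $f(U)=q^{-3}\sum_{ij}|\Tr U_{ij}|^2$.

Let $G$ be a Haar gate, and let $u_0$ be a one-site unitary depending measurably on $G$. Take independent Haar-random one-site unitaries $a,c$, and put
\[
U=(\id\otimes c)\,G\,(a\otimes c^\dagger),\qquad u=cu_0c^\dagger .
\]
Then $U$ is Haar distributed, and $U'=(\id\otimes cu_0)G(a\otimes c^\dagger)$. Averaging over $a$ replaces the left input by the maximally mixed state. Averaging over $c$ turns the channel on the right qudit into the depolarizing channel with the same entanglement fidelity. The required identity therefore holds with
\[
1-p_+=\frac{q^2\bar f-1}{q^2-1},\qquad\bar f=\E f\big((\id\otimes u_0)G\big).
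\]
We have $p_+>0$, because $f=1$ only for product gates.

For general $q$, choose $u_0$ by polar decomposition so that $\Tr(u_0G_{00})=\|G_{00}\|_1$. Multiplying any other block row on the left, or any other block column on the right, by a unitary preserves both the Haar measure and $G_{00}$. Hence $\E|\Tr u_0G_{ij}|^2=\E\|G_{ij}\|_2^2/q=1/q$ for $(i,j)\ne(0,0)$. The Weingarten formula gives
\[
\E\|G_{00}\|_2^2=1,\qquad\E\|G_{00}\|_4^4=\frac{2q^3-q^2-1}{q^4-1}\le\frac2q .
\]
By H\"older's inequality, $1\le(\E\|G_{00}\|_1)^2\,\E\|G_{00}\|_4^4$, so $\E\|G_{00}\|_1^2\ge q/2$. Thus $q^2\bar f\ge\frac32-q^{-2}$, and
\[
1-p_+\ge\frac{q^2-2}{2q^2(q^2-1)}\ge\frac1{3q^2}.
\]

For $q=2$ we make a different choice. Up to one-site unitaries on its inputs and outputs, every two-qubit gate has the form $\sum_Pg_P\,P\otimes P$, with the sum over the four Pauli matrices~\cite{KC}. Choosing $u_0$ to invert the right factor of the largest term gives $f=\max_P|g_P|^2\ge\sum_P|g_P|^4$. The last sum equals $\frac1{16}\Tr[(F\id)\,G^{\otimes2}(F\id)\,G^{\dagger\otimes2}]$, whose mean is $2/5$ by the Ising rule. So $\bar f\ge2/5$ and $p_+\le4/5$. \qed

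\section{Smoothing along Nested Regions}\label{app:smooth}

The first lemma uses the classical distributions of Nussbaum and Szko\l a~\cite{NS}.

\begin{lemma}\label{lem:log}
Let $\phi,\omega$ be states with $\phi\le C\omega$, and let $\Theta$ purify $\phi$. Then $\|(\ln\phi-\ln\omega)\Theta\|\le\sqrt C$.
\end{lemma}

\begin{proof}
In eigenbases $|i\rangle$ of $\phi$ and $|j\rangle$ of $\omega$, the squared norm is $\sum_{ij}\phi_i|\langle i|j\rangle|^2\ln^2(\phi_i/\omega_j)$, summed over nonzero eigenvalues. Since $\ln^2x\le x+x^{-1}-2$, this is at most $\Tr(\phi^2\omega^{-1})-1\le C$.
\end{proof}

Drescher and Fawzi~\cite{DF} smooth nested subsystems one after another, starting with the largest. We follow that order, but need conditional bounds for all unions of blocks.

\begin{lemma}\label{lem:smooth}
Let $\Theta$ be a unit vector with marginals $\phi$, and let $M_{i-1}=B_iM_i$, $1\le i\le K$, be nested subsystems. Suppose that for a real number $a$,
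\[
\|(\ln\phi_{M_{i-1}}-\ln\phi_{M_i}-a)\Theta\|\le r\qquad(1\le i\le K).
\]
Then for every $w>0$ there is a vector $\Theta'$ with $\|\Theta'-\Theta\|\le K\sqrt{2r/w}$ whose marginals satisfy
\[
\phi'_{BM_K}\le e^{K\max(a+w,0)}\,\id_B\otimes\phi_{M_K}
\]
for every union $B$ of blocks $B_i$, including the empty one.
\end{lemma}

\begin{proof}
Fix $i$, and divide the real line into cells $[\theta+nw,\theta+(n+1)w)$. Let $P_n$ and $Q_n$ be the spectral projectors of $-\ln\phi_{M_{i-1}}$ and $-\ln\phi_{M_i}-a$ onto the $n$-th cell, restricted to the supports of these marginals. The operator $G_i=\sum_nQ_nP_n$ is a contraction on $M_{i-1}$.

By the Schmidt decomposition, $P_n$ acts on $\Theta$ like the corresponding projector on $M_{i-1}^c$, which commutes with all the $Q_{n'}$. So $\langle\Theta|G_i|\Theta\rangle$ is the probability that two commuting observables fall in the same cell. Their difference has mean absolute value at most $r$. For $\theta$ uniform in $[0,w)$, they fall in different cells with probability at most $r/w$. We can therefore fix $\theta$ so that $\|G_i\Theta-\Theta\|^2\le2r/w$. The vector $\Theta'=G_K\cdots G_1\Theta$ is then as close to $\Theta$ as claimed.

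Next, $G_i\phi_{M_{i-1}}G_i^\dagger=\sum_nQ_nP_n\phi_{M_{i-1}}P_nQ_n$. This is bounded both by $\sum_ne^{-\theta-nw}Q_n$ and by $\sum_nQ_n\phi_{M_{i-1}}Q_n$. These two bounds give, respectively,
\[
G_i\phi_{M_{i-1}}G_i^\dagger\le e^{a+w}\,\id_{B_i}\otimes\phi_{M_i},\qquad
\Tr_{B_i}G_i\phi_{M_{i-1}}G_i^\dagger\le\phi_{M_i}.
\]
Start from $\phi_{M_0}$ and apply $G_1,\dots,G_K$ in turn. At step $i$, use the first inequality if $B_i\subset B$. Otherwise trace out $B_i$, on which the later operators do not act, and use the second.
\end{proof}

\section{The Domain-Wall Sum}\label{app:walls}

The last lemma combines the collision-entropy method of decoupling theorems~\cite{Dupuis} with the domain-wall counting of Dalzell, Hunter-Jones and Brand\~ao~\cite{DHB}. We use $W$, $W^\circ$ and $U_{\rm in}$ from Sec.~\ref{sec:profile}, and write $M=M_K$.

\begin{lemma}\label{lem:dec}
Let a fixed state $\psi_{WM}$ satisfy Eq.~\eqref{eq:allJ}. Apply $U_{\rm in}^{\mathsf T}$ and measure $W^\circ$, with outcome $X$. Then
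\[
\E\big[|W^\circ|\ln q-S(X|M)\big]\le\ln\Gamma+Kb\,q^{-b}/\kappa .
\]
\end{lemma}

\begin{proof}
The measurement effects are $E_X=\bar U_{\rm in}\proj X\bar U_{\rm in}^\dagger$, and the conjugate circuit $\bar U_{\rm in}$ has the same law as $U_{\rm in}$. Consider $q^{|W^\circ|}\,\E\sum_XE_X^{\otimes2}$. Averaging over the first layer gives $\frac{q^2}{q^2+1}(\id\id+FF)$ on each pair of sites in $W^\circ$. The Ising rule for the other $8b-1$ layers then gives
\[
q^{|W^\circ|}\,\E\sum_XE_X^{\otimes2}=\sum_{J\subset W}w(J)F_J,\qquad w(J)\ge0,
\]
where $F_J$ swaps the two copies of $J$. Taking the trace shows that $\sum_Jw(J)q^{-|J|}=1$. In particular $w(\varnothing)\le1$.

Let $\xi$ be the measured state. Use $-S(X|M)\le D(\xi_{XM}\|\id\otimes\phi_M)$, Eq.~\eqref{eq:D2} and Jensen's inequality. This gives
\[
\E\big[|W^\circ|\ln q-S(X|M)\big]\le\ln\sum_Jw(J)\Tr\big[\psi_{JM}\phi_M^{-1/2}\psi_{JM}\phi_M^{-1/2}\big]
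\le\ln\Gamma+\ln\sum_Jw(J)q^{\,b\,\partial J}.
\]

The weight $w(J)$ is a sum over histories of domain walls. After the first layer, the walls occupy an arbitrary even subset of the $|W^\circ|/2+1$ bonds that bound the pairs, and all such subsets have the same weight. In each later layer, every wall moves one bond left or right with weight $\kappa/2$, and walls that meet annihilate.

Deleting the surviving walls from a history leaves a history that contributes to $w(\varnothing)$. The original history is determined by this remainder and the deleted paths. The paths of one wall from a given starting bond have total weight at most $\kappa^{8b-1}$. Summing over the sets of starting bonds gives
\[
\sum_Jw(J)q^{\,b\,\partial J}\le w(\varnothing)\,(1+q^b\kappa^{8b-1})^{Kb}.
\]
The claim follows because $\kappa^4\le1/q$ for all $q\ge2$.
\end{proof}

\end{document}
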